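# Approximate Window Search in Linear Space, with Query Time Set by the Window's Own Size and Doubling Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In window search, each of $N$ points has a numeric label, and a query asks for an approximate nearest neighbor among the points whose labels lie in an interval. The natural benchmark is a *dedicated* index, built for that interval alone. For a window of $w$ points and doubling dimension $\delta_W$, such an index finds a $(1+\varepsilon)$-approximate neighbor in time $2^{O(\delta_W)}\log w+\varepsilon^{-O(\delta_W)}$. We show that one static index of $O(N)$ words meets this bound for all windows at once, for any dataset in any metric space and any labels. The space does not depend on $\varepsilon$, the dimension or the aspect ratio. For every $1\le\tau\le N$ we also give an index of $O(N/\tau)$ words with query time $\varepsilon^{-O(\delta_W)}(\tau\log w)^{O(1)}$. We work on a word RAM with a distance oracle, do not count the label-sorted dataset as part of the index, and specify windows by rank. Finally, we show that best-first graph search from query-independent entry points needs $\Omega(N\log N/\log\log N)$ edges, even on the real line, if it stays inside the window and evaluates polylogarithmically many distances.

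## 1 Introduction

Engels, Landrum, Yu, Dhulipala and Shun [12] formulated approximate window search to model similarity queries restricted by date or price. Their window search tree (WST) places a nearest neighbor index at every node of a tree over the labels. This multiplies both memory and query time by as much as $\log N$. In their experiments the tree takes three to eight times the memory of a single index, and much later work aims to reduce this cost [20, 21, 22, 23].

The underlying question is whether the filter has to cost anything. Ideally, we would pay for one index and answer each query as fast as if its window had been known in advance.

This asks for more than removing a logarithm, because a dedicated index is affected only by the geometry of its own window. Suppose that the data arrive in $\sqrt N$ epochs, and epoch $i$ consists of the points $1,\dots,\sqrt N$ on the $i$-th coordinate axis. The dataset has doubling dimension $\Theta(\log N)$, while a window meeting a few epochs has constant dimension. The WST benefits from this because it keeps $\log N$ independent descriptions of the geometry. A linear-space index has room for only a constant number.

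We show that the ideal is attainable in the doubling-dimension setting analyzed in [12]. Our contributions are as follows.

1. **Dedicated query time in linear space (Theorem 5.7).** In any metric space, $O(N)$ words suffice to answer every query in worst-case time $2^{O(\delta_W)}\log w+\varepsilon^{-O(\delta_W)}$. With oracle access to distances, this time is worst-case optimal up to the constants in the exponents, even for one fixed window [15, §1].
2. **Sublinear space (Theorem 5.5).** With $O(N/\tau)$ words, the query time is $\varepsilon^{-O(\delta_W)}(\tau\log w)^{O(1)}$. For $O(\log N)$-bit words and fixed $\varepsilon$, an index of $o(1)$ bits per point therefore answers all windows of bounded dimension in polylogarithmic time.
3. **A lower bound for graphs (Theorem 5.10).** Suppose that best-first searches start from query-independent entry points, evaluate at most $T\le N^{1/3}$ distances, and stay in an interval at most $\lambda$ times as long as the window. Then some set of $N$ reals forces $\Omega(N\log N/\log(2\lambda T))$ edges.

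**Table 1.** Bounds for $(1+\varepsilon)$-approximate window search. Here $\delta_D$ and $\Delta$ are the doubling dimension and aspect ratio of the whole dataset.

| Method | Index size in words | Query time |
|---|---|---|
| Prefiltering | none | $O(w)$ |
| WST with Vamana [12] | $\varepsilon^{-O(\delta_D)}N\log N\log\Delta$ | $\varepsilon^{-O(\delta_D)}\log N\log^2\Delta$ |
| WST with net-trees [12, 15] | $2^{O(\delta_D)}N\log N$ | $2^{O(\delta_W)}\log^2 w+\varepsilon^{-O(\delta_W)}\log w$ |
| Fixed Euclidean dimension and $\varepsilon$ [4] | $O(N\log N)$ | $O(\log w)$ |
| **Theorem 5.7** | $O(N)$ | $2^{O(\delta_W)}\log w+\varepsilon^{-O(\delta_W)}$ |
| **Theorem 5.5** | $O(N/\tau)$ | $\varepsilon^{-O(\delta_W)}(\tau\log w)^{O(1)}$ |

## 2 Related Work

**Window search.** SeRF [23], iRangeGraph [21] and RNSG [22] extract a search graph for each window from a shared structure. The analysis of RNSG gives logarithmic expected overheads in size and search cost. ANNLib [20] reduces the memory of the WST in practice.

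The closest worst-case result is that of Bannister et al. [4], listed in Table 1. They obtain a rough neighbor from windowed successor queries in Z-orders and then refine it, and Algorithm 2 follows this outline. One could also combine their outline with locality-sensitive orderings [6] and compact successor structures [18]. That route stores a number of orderings exponential in the ambient dimension, and every window pays for that dimension.

**Doubling metrics.** We use the net-trees of Har-Peled and Mendel [15], including their use of a crude ultrametric to remove the aspect ratio. Our final refinement is a descent through nets, as in Krauthgamer and Lee [17]. For unfiltered search, Cole and Gottlieb [9] attain the benchmark time with $O(N)$ words. Theorem 5.7 extends these static bounds to all windows simultaneously. Shortening identifiers inside small blocks is a standard technique in range searching [2].

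**Function inversion.** Hellman [16] and Fiat and Naor [13] showed how to invert a function without storing its inverse. Lemma 5.4 is a version of their trade-off, proved here with the rainbow tables of Oechslin [19]. Inversion has been applied to implicit geometric sets [3] and to locality-sensitive hashing [24]. We apply it to a key computed from a small sample, at every node of the WST.

## 3 Definitions

**Definition 3.1 (Window search).** Let $D=\{x_1,\dots,x_N\}$ be distinct points of a metric space $(V,\mathrm{dist})$, sorted by label. A *window* is a set $W=\{x_a,\dots,x_b\}$, and $w=|W|$. A query gives $q\in V$, ranks $a\le b$ and $\varepsilon\in(0,1/2]$. The answer must be a *$(1+\varepsilon)$-neighbor* of $q$ in $W$, meaning a point $y\in W$ with $\mathrm{dist}(q,y)\le(1+\varepsilon)\,\mathrm{dist}(q,W)$.

Converting label endpoints to ranks takes $O(\log N)$ label comparisons and no distance evaluations.

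**Definition 3.2 (Dimension).** Write $B(x,r)$ for a closed ball. For a finite set $S$, let $\delta(S)$ be the least $\delta\ge1$ such that every ball of the metric space $S$ is covered by at most $2^\delta$ balls of $S$ of half the radius. Put $\delta_W=\delta(W)$ and $\delta_D=\delta(D)$.

We use two standard facts. If $S'\subseteq S$, then $\delta(S')\le2\delta(S)$. The *packing bound* says that a subset of $S$ with pairwise distances at least $r$ and diameter at most $\Phi r$, where $\Phi\ge1$, has $(2\Phi)^{O(\delta(S))}$ points.

**Model.** We use the floating-point word RAM of [15]. A word has $\Omega(\log N)$ bits and holds a rank or a distance. Word operations, logarithms and distance evaluations take unit time. The dataset is read-only, and only the index is counted as space. Logarithms are binary, and are taken to be at least 2 in asymptotic bounds. Our constructions are randomized, while queries are deterministic and always correct.

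**Fact 3.3 (Har-Peled and Mendel [15]).** Let $|S|=m$ and $\delta=\delta(S)$. Each of the following can be computed in expected time $2^{O(\delta)}m\log m$.

- **(a)** An estimate $e(S)$ with $\delta\le e(S)\le\kappa\delta$, where $\kappa\ge1$ is an absolute constant.
- **(b)** A *neighbor index* of $2^{O(\delta)}m$ words. Given $q\in V$ and $\varepsilon$, it deterministically finds a $(1+\varepsilon)$-neighbor in $S$ in time $2^{O(\delta)}\log m+\varepsilon^{-O(\delta)}$.
- **(c)** A *net order* of $S$ and, for each $k\in\mathbb Z$, an implicitly represented partition of this order into intervals, called *level-$k$ clusters*. Level $k$ refines level $k+1$. A level-$k$ cluster has diameter at most $2^k$ and contains a distinguished *center*. Level-$k$ centers are at least $2^{k-10}$ apart, and each center at level $k+1$ is also a center at level $k$.
- **(d)** An ultrametric $u$ on $S$ with $\mathrm{dist}\le u\le3m^2\,\mathrm{dist}$. We call the leaf order of its tree the *coarse order*.

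Parts (a), (b) and (d) are in Sections 9, 4 and 3.2 of [15]. Part (c) is the net-tree of their Definition 2.1 and Theorem 3.1. It is read, as in the proof of their Proposition 2.2, at the largest scale $11^l$ with $2\cdot11^l\le2^k$.

**Fact 3.4 (Range successor [18, 5]).** Fix $\eta>0$. An array of $m$ integers from $[m]$ can be stored in $O(m\log m)$ bits, after $m\log^{O(1)}m$ preprocessing time, so that the following query takes $O(\log^\eta m)$ time. Given a position and an interval of values, find the first position at or after it, or the last at or before it, whose value lies in the interval.

We also use constant-time static dictionaries [14], bit vectors with constant-time rank and select [8], and pairwise independent hash functions described by $O(1)$ words [11].

## 4 Window Search Algorithms

The index has two parts. The *compressed tree* of Section 4.2 answers any window with a $\log^{O(1)}w$ overhead. When $\delta_W=\Omega(\log\log w)$, that overhead is absorbed by $2^{O(\delta_W)}$.

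The *block index* of Section 4.3 answers the remaining windows. It describes the geometry just once for each block of dimension a small multiple of $\log\log w$. A search pays for the block's dimension only in lower-order terms. Its main cost is incurred on a small sample whose dimension matches that of the window.

Throughout, $c$ is a sufficiently large absolute integer constant, and $\eta\in(0,1)$ is a sufficiently small absolute constant chosen after $c$.

### 4.1 Covers and Samples

For $z\in S$ and $r\ge2^k$, the operation $\mathsf{Cover}_S(z,r,k)$ returns a short list of level-$k$ clusters that includes every one meeting $B(z,r)$. Lemma 5.1 implements it with a *cover structure*, which has a parameter $t$ trading time for space.

The *$t$-sample* of $S$ consists of the points in positions $t,2t,3t,\dots$ of its net order.

### 4.2 The Compressed Tree

Fix an integer $\tau\ge1$. Consider each complete aligned interval $S$ of $2^i$ ranks, with $i\ge1$. Put $\tau_i=\tau i^2$ and $t=2^{c\lceil e(S)\rceil}\tau_i$. If $|S|<t$, store nothing. Otherwise let $R$ be the $t$-sample of $S$, and store a neighbor index and a cover structure with parameter 1, both for $R$.

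For $x\in S\setminus R$, let $s(x)$ be the $3/2$-neighbor of $x$ returned by the index of $R$. Define
$$k(x)=\lceil\log \mathrm{dist}(x,s(x))\rceil,\qquad f(x)=\big(k(x),\ \text{the level-}k(x)\text{ cluster of }R\text{ containing }s(x)\big).$$
We call $f(x)$ the *key* of $x$. Each point of $R$ gets a private key. We do not store the keys. Instead we store the inversion structure of Lemma 5.4 for $f$, with parameter $\tau_i$.

> **Algorithm 1:** $\mathsf{NodeQuery}(S,q,\varepsilon)$
> 1. If nothing is stored for $S$, scan $S$ and return its closest point.
> 2. Find a $(1+\varepsilon/4)$-neighbor $s$ of $q$ in $R$, and let $\rho=\mathrm{dist}(q,s)$. If $\rho=0$, return $s$.
> 3. For each integer $k$ with $\varepsilon\rho/4\le2^k\le6\rho$ and each $C\in\mathsf{Cover}_R(s,6\rho,k)$, list the points with key $(k,C)$.
> 4. Return the closest point to $q$ among $s$ and the listed points.

As in the WST, a window is split into $O(\log w)$ aligned intervals, and the best of their answers is returned.

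### 4.3 The Block Index

To *cut* an interval with budget $d\ge1$, call a prefix *light* if it is a single point or its estimate is at most $d$. Use doubling followed by binary search to find a light prefix that is either the whole interval or stops being light when the next point is added. Remove it and repeat. This search does not require lightness to be monotone.

Let $J\ge 1$ be least with $2^{2^J}\ge N$. For $j=1,\dots,J$, put
$$m_j=2^{2^j},\qquad d_j=\lceil\eta j\rceil,\qquad L_j=2^{d_j},\qquad t_j=L_j^{\,c}.$$
Split $D$ into consecutive *chunks* of $m_j$ points, with the last possibly shorter. Cut each chunk with budget $d_j$ into *blocks*. For each integer $1\le d<d_j$, cut each block with budget $d$ into *$d$-pieces*. The $d_j$-pieces are the blocks themselves. For each $j$ we store the following.

- For each $d$, a bit vector marking where the $d$-pieces begin.
- For each block, a cover structure with parameter $t_j$.
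- For each block, its net order and coarse order as arrays of ranks *local to the block*, together with their inverses and range successor structures.
- For each piece with at least $t_j$ points, a neighbor index of its $t_j$-sample.

Let $U$ be a window inside a block $S$. Range successor queries find one point of $U$ in a given cluster, or list all of them. Let $\mathsf{Reps}(z,r)$ consist of one point of $U$ from each cluster of $\mathsf{Cover}_S(z,r,\lfloor\log(r/4)\rfloor)$ that contains one. Then
$$\text{every point of }U\cap B(z,r)\text{ is within }r/4\text{ of }\mathsf{Reps}(z,r).\tag{1}$$

> **Algorithm 2:** $\mathsf{BlockQuery}(q,\varepsilon)$ for a window $U$ inside a piece $P$ inside a block $S$
> 1. *Find a point $p\in P$ near $q$.* If $|P|<t_j$, let $p$ be the closest point of $P$. Otherwise find a $3/2$-neighbor $s$ in the sample of $P$, and let $\rho=\mathrm{dist}(q,s)$. If $\rho>0$, take the clusters of $\mathsf{Cover}_S(s,2\rho,\lfloor\log(\rho/16)\rfloor)$ whose first point is within $3\rho/16$ of $q$, and list all points of $P$ in them. Let $p$ be the closest to $q$ among $s$ and the listed points.
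> 2. *Enter the window.* In the coarse order, find the first point of $U$ at or after $p$ and the last at or before $p$. Let $y$ be the closer to $p$ of those that exist. Set $r_-=\mathrm{dist}(p,y)/(3m_j^2)$.
> 3. *Find the scale.* While $\mathrm{dist}(p,y)>16r_-$, let $r=\sqrt{r_-\,\mathrm{dist}(p,y)}$. If $\mathsf{Reps}(p,r)$ has a point within $2r$ of $p$, make it the new $y$. Otherwise set $r_-=r$.
> 4. *Refine.* Let $r_0=2\,\mathrm{dist}(q,y)$, and return $y$ if $r_0=0$. Let $r_i=r_0/2^i$ and $Z_0=\{y\}$. Let $Z_{i+1}$ be a maximal subset of $B(q,r_0)\cap\bigcup_{z\in Z_i}\mathsf{Reps}(z,r_i)$ with pairwise distances above $r_i/4$. At $i=\lceil\log(304/\varepsilon)\rceil$, return the point of $Z_i$ closest to $q$.

### 4.4 The Combined Query

We store the block index and the compressed tree with $\tau=1$. Given $W$, take the least $j\ge1$ with $m_j\ge w$. Look for the least $d\le d_j$ such that $W$ meets at most eight $d$-pieces. If there is one, run Algorithm 2 on the intersection of $W$ with each of these pieces, and return the best answer. Otherwise use the compressed tree.

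## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Analysis of the Building Blocks

**Lemma 5.1 (Covers).** Let $|S|=m$, $\delta=\delta(S)$, and let $t\ge1$ be an integer. There is a structure of $O(m\log m)$ bits and $O(1)+2^{O(\delta)}m/t$ further words, built in expected time $2^{O(\delta)}m\log^{O(1)}m$, with the following properties.

- It finds the level-$k$ cluster of any $z\in S$ in $O(\log m)$ time.
- With $\Phi=2r/2^k$, a call $\mathsf{Cover}_S(z,r,k)$ returns $\Phi^{O(\delta)}$ clusters in time $\Phi^{O(\delta)}\,t\log^\eta m$ plus a *seek cost*.
- The seek cost is $O(\log m)$. It is also $O(\log(2+|k-k'|))$ if the preceding call had level $k'$.

**Lemma 5.2 (Samples).** Let $R$ be the $t$-sample of $S$, and let $q\in V$ and $r>0$. If $B(q,2r)\cap R=\emptyset$, then $|B(q,r)\cap S|\le2^{O(\delta(S))}t$.

**Lemma 5.3 (Cuts).** Every part of a cut with budget $d$ has dimension at most $d$. Every part but the last has at least $2^{d/\kappa-1}$ points. A window $W$ with $2\kappa\delta_W\le d$ meets at most two parts.

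**Lemma 5.4 (Inversion).** Let $m$ be a power of two and $\tau\ge1$ an integer. Let $f$ map $[m]$ to keys of $O(1)$ words, each with at most $K$ preimages. There is a structure of $O(m/\tau)$ words that lists all preimages of any key using $O(K\tau^8)$ evaluations of $f$ and other operations. Given the table of $f$, it is built in expected time $m(\tau\log m)^{O(1)}$.

### 5.2 Analysis of the Index

**Theorem 5.5 (Sublinear space).** For every labeled dataset of $N$ points in a metric space and every integer $1\le\tau\le N$, the compressed tree has $O(N/\tau)$ words. It answers every window query in time $\varepsilon^{-O(\delta_W)}(\tau\log w)^{O(1)}$. Its expected construction time is $2^{O(\delta_D)}N(\tau\log N)^{O(1)}$.

**Lemma 5.6.** If $P$ is a $d$-piece, Algorithm 2 returns a $(1+\varepsilon)$-neighbor of $q$ in $U$ in time $2^{O(d)}\log m_j+\varepsilon^{-O(\delta(U))}$.

**Theorem 5.7 (Main theorem).** For every labeled dataset of $N$ points in a metric space, the combined index has $O(N)$ words. Given any $q$, any $\varepsilon\in(0,1/2]$ and the ranks of any window $W$, it returns a $(1+\varepsilon)$-neighbor of $q$ in $W$ in worst-case time
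$$2^{O(\delta_W)}\log w+\varepsilon^{-O(\delta_W)}.$$
Its expected construction time is $2^{O(\delta_D)}N\log^{O(1)}N$. All hidden constants are absolute.

The experiments in [12] retrieve ten neighbors per query. The same index supports such queries.

**Corollary 5.8.** For $k\le w$, in $O(k)$ times the query time above, the index returns $k$ distinct points of $W$. The $i$-th is at most $1+\varepsilon$ times as far from $q$ as the $i$-th nearest point of $W$.

### 5.3 Analysis of Graph Indices

A *best-first search* runs on a directed graph with ordered adjacency lists. It first evaluates the distance from $q$ to each vertex in a list of entry points. It then repeatedly *expands* the closest evaluated but unexpanded vertex, by evaluating that vertex's new out-neighbors. Greedy search and beam search of any width evaluate a prefix of this sequence [1].

**Definition 5.9.** A *$(T,\lambda)$-graph index* is a directed graph $G$ on $D$ together with, for each window $W$, at most $T$ best-first searches on subgraphs of $G$. The subgraphs and entry points may depend arbitrarily on $W$, but not on $q$. Their vertices lie in an interval of at most $\lambda w$ ranks containing $W$. For each $q\in W$, one of the searches must find $q$ within its first $T$ evaluations.

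The last condition is necessary for any finite approximation factor. The definition covers the Vamana WST of [12], with $\lambda=1$, and Super Postfiltering, with $\lambda$ bounding its blowup. It also covers searches on the subgraph induced by $W$, or on any edges selected according to $W$.

**Theorem 5.10.** For $N=2^n$ there is a labeled set of $N$ reals, of aspect ratio at most $N^2$, on which every $(T,\lambda)$-graph index has at least
$$\frac N2\cdot\frac{n-s+1}{s+\lceil\log\lambda\rceil}$$
edges, where $s=\lceil\log(2T^2)\rceil$. For $T\le N^{1/3}$ this is $\Omega(N\log N/\log(2\lambda T))$.

On the same data and for fixed $\varepsilon$, Theorem 5.7 gives $O(N)$ words and $O(\log w)$ time.

## 6 Conclusion

In the distance-oracle model, one linear-space index gives every window the query bound of a dedicated index for that window's size and dimension. Best-first graph search confined to the window cannot do this.

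Our index is static, its constants are large, and we have not implemented it. For windows of dimension $\Theta(\log w)$, its bound is no better than a scan. We do not know whether the dedicated query time remains attainable in linear space with fast updates, or with filters on two labels at once.

## Appendix A: Proofs

### Proof of Lemma 5.1

*Storing the clusters.* Store the net order $y_1,\dots,y_m$ and its inverse. Let $h_i$ be the least level at which $y_i$ and $y_{i+1}$ share a cluster. The level-$k$ clusters are obtained by cutting the order at every $i$ with $h_i>k$. Let $H$ be the sorted list of distinct values $h_i$. Store the rank of each $h_i$ in $H$ in a range successor structure. Once the position of $k$ in $H$ is known, the level-$k$ cluster of a point is found in $O(\log^\eta m)$ time. The level-$k$ children of a level-$(k+1)$ cluster are listed in the same time per child.

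An element $h\in H$ need not fit in $O(\log m)$ bits, so we store it indirectly. Some level-$h$ cluster contains two level-$(h-1)$ centers, whose distance lies in $[2^{h-11},2^h]$. We store these two points and the difference between $h$ and the floor of the logarithm of their distance. This takes $O(\log m)$ bits and recovers $h$ in constant time.

Binary search locates $k$ in $H$ in $O(\log m)$ time. Since $H$ consists of distinct integers, the positions of $k$ and $k'$ differ by at most $|k-k'|$. Exponential search from the previous position therefore gives the second bound on the seek cost. In particular, moving to an adjacent level takes constant time.

*Storing adjacencies.* Call two distinct level-$k$ clusters *adjacent* if their first points are within $2^{k+2}$. We count adjacent pairs over all levels by the usual charging argument for pair decompositions [10, 15].

The centers of an adjacent pair are less than $2^{k+3}$ apart, so one of them, say $v$, is not a center at level $k+13$. Charge the pair to $(v,k)$. Centers are nested, so each $v$ is charged at no more than 13 levels. By packing, it is charged $2^{O(\delta)}$ times at each. There are thus $2^{O(\delta)}m$ adjacent pairs in all.

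Some residue class of levels modulo $t$ contains at most a $1/t$ fraction of these pairs. Call its levels *marked*. Store the nonempty adjacency lists of marked levels in a dictionary. This gives the stated space bound.

The parents of adjacent level-$(k-1)$ clusters have first points within $2^{k+1}+2\cdot2^k=2^{k+2}$, so they are equal or adjacent. All pairs can therefore be generated from the top down, starting from the pairs one level higher and the clusters that split. Skipping levels that have neither gives the construction time.

*Answering a call.* Let $k^+$ be the least marked level with $2^{k^+}\ge r$. A level-$k^+$ cluster meeting $B(z,r)$ has its first point within $3\cdot2^{k^+}$ of the first point of $z$'s cluster. It is therefore equal or adjacent to $z$'s cluster.

Start with that cluster and its adjacency list, and descend to level $k$. At level $i$, discard clusters whose first point is farther than $r+2^i$ from $z$. If $i>k$, replace the others by their children. No cluster meeting $B(z,r)$ is ever discarded.

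By packing, at most $\Phi^{O(\delta)}$ clusters survive at each level, and each has $2^{O(\delta)}$ children. There are $O(t+\log\Phi)$ levels, which gives the time bound. ∎

### Proof of Lemma 5.2

Let $k=\lfloor\log r\rfloor$. Every level-$k$ cluster meeting $B(q,r)$ lies inside $B(q,2r)$. It is therefore an interval of the net order without a sample point, and has fewer than $t$ points. The packing bound, applied to their centers, shows that there are $2^{O(\delta(S))}$ such clusters. ∎

### Proof of Lemma 5.3

A light prefix has dimension at most $d$. Let $I$ be a part other than the last, and let $I^+$ be $I$ together with the next point. Then $\delta(I^+)\ge e(I^+)/\kappa>d/\kappa$. Since $\delta(I^+)\le\log|I^+|$, we get $|I|\ge|I^+|/2\ge2^{d/\kappa-1}$.

A window meeting three parts contains some $I^+$. In that case $d<\kappa\delta(I^+)\le2\kappa\delta_W$. ∎

### Proof of Lemma 5.4

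If $m<50K\tau^7$, store nothing and evaluate $f$ everywhere. Otherwise put
$$g=4\tau^2,\qquad n=\left\lfloor\frac{m}{2\tau K(g+1)^2}\right\rfloor\ge\max\left\{1,\frac m{100K\tau^5}\right\}.$$

*Tables.* A table has hash functions $h_1,\dots,h_g$ from keys to $[m]$. A *chain* is a sequence $z_0,\dots,z_g$ with $z_i=h_i(f(z_{i-1}))$, and it *covers* $z_0,\dots,z_{g-1}$. A table holds at most $n$ chains with distinct last elements, in a dictionary that maps $z_g$ to $z_0$.

Given a key $v$, try each $i\in\{0,\dots,g-1\}$. Set $z_{i+1}=h_{i+1}(v)$, continue the chain to $z_g$, and look this up. If a start is found, regenerate its chain and report the elements with key $v$. This finds every covered preimage of $v$ in $O(g^2)$ steps.

*One table makes progress.* Let $X$ be the set of elements not yet covered, and suppose that $|X|\ge m/\tau$. Draw the $h_i$ independently from a pairwise independent family with uniform values. Draw $n$ independent uniform starts. Call a chain *bad* if one of its entries has the same key as another entry of any of the $n$ chains. We bound the probability of this event for a fixed chain.

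- Consider two entries in different positions. The later one is uniform given all earlier positions of all chains. Their keys therefore agree with probability at most $K/m$.
- Consider two chains and a position $i$. If $i=0$, or if their keys differ at all earlier positions, then their $i$-th entries are independent and uniform. So their keys first agree at position $i$ with probability at most $K/m$.

A union bound shows that a chain is bad with probability at most $n(g+1)^2K/m\le1/(2\tau)$. Discard the bad chains. All entries of the remaining chains are distinct.

Each entry is uniform, so with probability at least $1/\tau-1/(2\tau)$ it lies in $X$ and its chain remains. The number of newly covered elements thus has expectation at least $ng/(2\tau)=2n\tau$. It never exceeds $4n\tau^2$, so it is at least $n\tau$ with probability at least $1/(4\tau)$. Redraw until this happens.

*The whole structure.* Add tables until $|X|<m/\tau$, and store the remaining elements in a dictionary by key. There are at most $m/(n\tau)\le100K\tau^4$ tables, holding at most $m/\tau$ chains in total. Their hash functions occupy $O(K\tau^6)=O(m/\tau)$ words. A query takes $O(K\tau^4g^2)=O(K\tau^8)$ steps. Each table needs $O(\tau)$ trials in expectation, and a trial takes $O(ng\log m)$ time by sorting. This gives the construction time. ∎

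### Proof of Theorem 5.5

Consider a node $S$ with $m=2^i$ points, and let $\delta=\delta(S)$. Then $t=2^{O(\delta)}\tau_i$. A node that stores nothing is scanned in $O(t)$ time, so suppose that $m\ge t$.

*Each key has few preimages.* If $x$ has key $(k,C)$, then $2^{k-1}<\mathrm{dist}(x,s(x))\le2^k$. Hence $\mathrm{dist}(x,R)>2^k/3$. By Lemma 5.2, $B(x,2^{k-3})$ contains at most $2^{O(\delta)}t$ points of $S$.

The set of points with this key has diameter at most $3\cdot2^k$. By packing, $2^{O(\delta)}$ of these balls cover it. So $K=2^{O(\delta)}t$. One evaluation of $f$ takes $2^{O(\delta)}\log m$ time.

*Correctness.* Let $x^*$ be a nearest point of $S$ to $q$, and suppose that $s$ is not a valid answer. Then $\mathrm{dist}(q,x^*)<\rho/(1+\varepsilon)$, and
$$\mathrm{dist}(x^*,R)\ \ge\ \frac{\rho}{1+\varepsilon/4}-\frac{\rho}{1+\varepsilon}\ \ge\ \frac{\varepsilon\rho}4 .$$
In particular $x^*\notin R$. Also $\mathrm{dist}(x^*,s)\le2\rho$, so $\mathrm{dist}(x^*,s(x^*))\le3\rho$ and $\mathrm{dist}(s,s(x^*))\le5\rho$. Thus $\varepsilon\rho/4\le2^{k(x^*)}\le6\rho$, and the cluster named in $f(x^*)$ meets $B(s,6\rho)$. Algorithm 1 therefore lists $x^*$.

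*Query time.* Algorithm 1 inverts $\varepsilon^{-O(\delta)}$ keys. By Lemmas 5.1 and 5.4, it takes $\varepsilon^{-O(\delta)}(\tau\log m)^{O(1)}$ time. A query uses $O(\log w)$ nodes. Each is a subset of $W$, so it has $m\le w$ and $\delta\le2\delta_W$.

*Space and construction.* The structures on $R$ take $2^{O(\delta)}m/t$ words, which is $O(m/\tau_i)$ for large enough $c$. The inversion structure takes $O(m/\tau_i)$ words as well. So does a dictionary entry locating the node, because $m\ge\tau_i$. The total is
$$\sum_{i\ge1}O\!\left(\frac{N}{\tau i^2}\right)=O(N/\tau).$$
The construction time follows by summing the bounds of Fact 3.3 and Lemmas 5.1 and 5.4, and the time to tabulate $f$, over the nodes. ∎

### Proof of Lemma 5.6

Write $m=m_j$ and $L=L_j$. By Lemma 5.3, $\delta(P)\le d$ and $\delta(S)\le d_j$. So $2^{O(\delta(S))}$, $2^{O(\delta(P))}$ and $t_j$ are all $L^{O(1)}$. Apart from its seek cost, each call to $\mathsf{Cover}$ or $\mathsf{Reps}$ in Algorithm 2 takes $L^{O(1)}\log^\eta m$ time. Let $x^*$ be a nearest point of $U$ to $q$, and let $r^*=\mathrm{dist}(q,x^*)$.

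*Step 1.* If $P$ is scanned or $\rho=0$, then $p$ is a nearest point of $P$. Otherwise the sample is at distance at least $2\rho/3$ from $q$. By Lemma 5.2, $B(q,\rho/4)$ contains $L^{O(1)}$ points of $P$. The selected clusters have diameter at most $\rho/16$, so they lie in this ball. Listing their points of $P$ thus takes $L^{O(1)}\log^\eta m$ time.

Every cluster of that level meeting $B(q,\rho/8)$ also meets $B(s,2\rho)$ and has its first point within $3\rho/16$ of $q$. It is therefore selected. So either $p$ is a nearest point of $P$, or $\mathrm{dist}(q,P)>\rho/8\ge\mathrm{dist}(q,p)/8$. Since $U\subseteq P$, in all cases
$$\mathrm{dist}(q,p)\le8r^*\qquad\text{and}\qquad\mathrm{dist}(p,U)\le9r^*.$$

*Step 2.* The ultrametric distance $u(p,\cdot)$ does not decrease as one moves away from $p$ in the coarse order. One of the two candidates therefore minimizes it over $U$. This gives $\mathrm{dist}(p,y)\le3m^2\,\mathrm{dist}(p,U)$, that is, $r_-\le\mathrm{dist}(p,U)$.

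*Step 3.* If $p\in U$, then $y=p$ and the loop is skipped. If $\mathsf{Reps}(p,r)$ has no point within $2r$ of $p$, then $U\cap B(p,r)=\emptyset$ by (1). So $r_-\le\mathrm{dist}(p,U)$ holds throughout.

One round replaces the ratio $\Psi=\mathrm{dist}(p,y)/r_-$ by at most $2\sqrt\Psi$, which is less than $\Psi^{3/4}$ while $\Psi>16$. There are thus $O(\log\log m)$ rounds. Afterwards,
$$\mathrm{dist}(q,y)\le8r^*+16\cdot9r^*=152r^*.$$

*Step 4.* We have $2r^*\le r_0\le304r^*$. We show by induction that $\mathrm{dist}(x^*,Z_i)\le r_i$. For $i=0$ this is the triangle inequality.

If it holds for $i$, then by (1) one of the sets $\mathsf{Reps}(z,r_i)$ contains a point within $r_i/4$ of $x^*$. That point lies in $B(q,r_0)$, so by maximality it is within $r_i/4$ of $Z_{i+1}$. Hence $\mathrm{dist}(x^*,Z_{i+1})\le r_{i+1}$. At the end $r_i\le\varepsilon r^*$, which proves correctness.

Each $Z_i$ is a subset of $U$ with diameter at most $2r_0$ and pairwise distances $\Omega(\varepsilon r_0)$. Therefore $|Z_i|\le\varepsilon^{-O(\delta(U))}$, whatever the dimension of the block. Building $Z_{i+1}$ greedily compares each of $|Z_i|L^{O(1)}$ candidates with at most $|Z_{i+1}|$ points. The step takes $\varepsilon^{-O(\delta(U))}L^{O(1)}\log^\eta m$ time apart from seeks.

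*Total time.* Searching the sample takes $2^{O(d)}\log m$ time. The first seek in each of Steps 1, 3 and 4 costs $O(\log m)$. Every other call is within $O(\log m)$ levels of the preceding one, so its seek costs $O(\log\log m)$.

Now $L\le2\log^\eta m$ and $\log\log m=O(\log^\eta m)$. The total time is therefore
$$2^{O(d)}\log m+\varepsilon^{-O(\delta(U))}(\log m)^{c'\eta},$$
where $c'$ depends on $c$ but not on $\eta$. Fix $\eta\le1/(2c')$. The inequality $A\sqrt{\log m}\le A^2+\log m$ completes the proof. ∎

### Proof of Theorem 5.7

*Space.* The compressed tree takes $O(N)$ words by Theorem 5.5. The bit vectors take $O(NJ^2)$ bits, which is $O(N)$ words.

For each $j$, the bit-packed parts of the blocks take $O(N\log m_j)=O(N2^j)$ bits. Since $2^J=O(\log N)$, the sum over $j$ is $O(N\log N)$ bits, or $O(N)$ words.

For each $j$, the adjacency lists and the sample indices for all $d_j\le L_j$ budgets take $L_j^{O(1)}N/t_j$ words, including a dictionary that locates the sample indices. The exponent here does not depend on $c$. For large enough $c$ this is $O(N/L_j)$.

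Finally, we spend $O(1)$ words per block. By Lemma 5.3, there are at most $\lceil N/m_j\rceil+2N\cdot2^{-d_j/\kappa}$ blocks. Since $d_j\ge\eta j$, these quantities and $N/L_j$ both sum to $O(N)$ over $j$.

*Queries.* The choice of $j$ gives $\log w\le2^j=\log m_j=O(\log w)$. Let $d^*=\lceil2\kappa\delta_W\rceil$.

Suppose that $d^*\le d_j$. The window meets at most two chunks. By Lemma 5.3, it meets at most two blocks in each chunk and at most two $d^*$-pieces in each block. So the search for $d$ succeeds by the time it reaches $d^*$. If instead $d^*>d_j$, it examines only budgets below $d^*$. In both cases it takes $O(\delta_W)$ time using the bit vectors, and any $d$ that it finds is $O(\delta_W)$.

If the search succeeds, Algorithm 2 runs on at most eight windows $U$ that partition $W$, each with $\delta(U)\le2\delta_W$. Lemma 5.6 gives correctness and the stated time.

If the search fails, then $d^*>d_j\ge\eta j$. Hence $\log w\le2^j=2^{O(\delta_W)}$. The compressed tree then answers in time
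$$\varepsilon^{-O(\delta_W)}\log^{O(1)}w=\varepsilon^{-O(\delta_W)}.$$

*Construction.* Finding a part of a cut needs $O(\log N)$ estimates, each on a set at most twice as large as that part. Each point belongs to $O(J^2)$ pieces, and every set involved has dimension at most $2\delta_D$. Facts 3.3 and 3.4, Lemma 5.1 and Theorem 5.5 give the bound. ∎

### Proof of Corollary 5.8

Maintain a partition of the unreported points of $W$ into windows, and a heap containing a $(1+\varepsilon)$-neighbor from each. Report the closest point in the heap, split its window at that point, and query the nonempty sides.

The reported point is a $(1+\varepsilon)$-neighbor among all unreported points. At step $i$, one of the $i$ nearest points of $W$ is still unreported, which gives the guarantee. We make $O(k)$ queries, each on a window of size at most $w$ and dimension at most $2\delta_W$. Each heap operation takes $O(\log w)$ time. ∎

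### Proof of Theorem 5.10

*The dataset.* We use a version of the bit-reversal configuration familiar from range searching [7]. For $0\le i<N$ with binary digits $i_0,i_1,\dots$, least significant first, let
$$x_i=\sum_{b<n}i_b4^{-b},$$
with label $i$. If $b$ is the lowest bit where $i$ and $i'$ differ, then $|x_i-x_{i'}|$ lies strictly between $\frac23 4^{-b}$ and $\frac43 4^{-b}$, and that bit determines the sign of the difference. These ranges are disjoint for different $b$. The aspect ratio is at most $N^2$.

Let $I$ consist of the points whose labels lie in one residue class modulo $2^a$. For queries $q\in I$, two properties hold.

1. Every point of $I$ is closer to $q$ than every point outside $I$.
2. The order of the points outside $I$ by distance to $q$ is strict and is the same for all $q\in I$.

The first follows from the distance ranges. For the second, the lowest differing bit of an outside point does not depend on $q\in I$. Points with different such bits are ordered by those bits. Points with the same bit lie on the same side of all of $I$.

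*Few points can be reached from outside $I$.* Fix one search and run it to exhaustion. Call an expansion *outer* if its vertex is not in $I$. We claim that the sequence of outer expansions, and the list of vertices newly evaluated by each, are the same for all $q\in I$.

Suppose that the sets of evaluated and expanded vertices are independent of $q$ at some moment. This is true just after the entry points are evaluated. By property 1, the search next expands vertices of $I$ until no evaluated one remains unexpanded. The expanded vertices of $I$ are then exactly those reachable within $I$ from the previously evaluated ones. So both sets are again independent of $q$. By property 2, so is the next outer expansion. The claim follows by induction.

Concatenate the entry list and the lists produced by the outer expansions. This sequence does not depend on $q\in I$. Any vertex found within $T$ evaluations is either among its first $T$ terms or is reached by an edge from another vertex of $I$.

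A window $W$ has at most $T$ searches. So all but $T^2$ points of $W\cap I$ have an incoming edge from another point of $I$ whose label differs from theirs by less than $\lambda w$.

*Counting edges.* Fix $a\in\{0,\dots,n-s\}$ and partition $D$ into aligned windows of length $2^{a+s}$. Each window contains $2^s\ge2T^2$ points of each residue class modulo $2^a$. Hence at least $N/2$ points have an incoming edge whose label difference lies in $[2^a,\lambda2^{a+s})$.

A given edge meets this condition for at most $s+\lceil\log\lambda\rceil$ values of $a$. Summing over $a$ gives the bound. ∎
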